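\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,theorem}

\newcommand{\HH}{\mathbb{H}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tb}{\widetilde{b}}
\newcommand{\tbeta}{\widetilde{\beta}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\vare}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\proofend}{\hfill\mbox{$\Box$}}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
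\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
\newtheorem{Def}[Lem]{Definition.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large Nonparametric estimation of the branching mechanism\\[2mm]
of continuous state and continuous time\\[2mm]
branching processes with immigration}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine the minimax rates for estimating the density of the branching jump measure of a subcritical or critical CBI process from low frequency observations, all other parameters being unknown. In terms of an effective sample size, the rate is logarithmic for pure jump branching of any index $\alpha\in(0,2)$, and polynomial in the presence of a diffusion part. Thus, contrary to the case of L\'evy processes, Brownian noise makes the jumps easier to estimate.
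\end{abstract}

\section{Introduction}

Consider a continuous state and continuous time branching process with immigration (CBI process) with finite mean, started from $X_0=0$. By Dawson and Li \cite{DL}, it solves the equation
\begin{align*}
X_t&=\int_0^t(\beta+\tb X_s)\,\dd s+\int_0^t\sqrt{2cX_s}\,\dd W_s\\
&\quad+\int_0^t\!\int_0^\infty\!\!\int_0^{X_{s-}}z\,\widetilde N(\dd s,\dd z,\dd u)
+\int_0^t\!\int_0^\infty z\,M(\dd s,\dd z).
\end{align*}
The three independent noises are a Wiener process $W$, a compensated Poisson random measure $\widetilde N$ with intensity $\dd s\,\mu(\dd z)\,\dd u$, and a Poisson random measure $M$ with intensity $\dd s\,\nu(\dd z)$. The branching jump measure $\mu$ plays the role of the offspring distribution. We treat the subcritical case $\tb<0$ and the critical case $\tb=0$, and the data are $X_1,\ldots,X_n$.

Most of the statistical theory for such data concerns the two drift parameters. Huang et al.\ \cite{HMZ} studied weighted conditional least squares estimators, and Li and Ma \cite{LM} treated stable branching. Barczy et al.\ \cite{BKP} found the limit law of the conditional least squares estimator in the critical case, taking $c$, $\mu$ and $\nu$ as known. We ask whether $\mu$ itself can be learned from the same data, and how fast.

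The nonparametric results known to us concern jumps whose intensity does not depend on the state. For L\'evy processes, Neumann and Rei\ss\ \cite{NR} showed that the rates deteriorate as the characteristic function decays faster. A Brownian component is the worst case and forces logarithmic rates. Belomestny \cite{Bel} obtained logarithmic minimax rates in a class of affine models with state independent jumps. Jongbloed et al.\ \cite{JMV} considered Ornstein--Uhlenbeck processes driven by a subordinator, and Xu \cite{Xu} estimated $\nu$ in the jump-diffusion Cox--Ingersoll--Ross model. In the last two models $\mu=0$, so the logarithm of the transition Laplace transform is an explicit affine function of the unknown measure. The dependence on $\mu$ is of another kind. The branching mechanism is a vector field, of which the data reveal only the time-one map, and in the critical case the fixed point of this map is parabolic.

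We solve this inverse problem and obtain matching upper and lower bounds, see Theorem \ref{main}. Put
\[
\tbeta:=\beta+\int_0^\infty z\,\nu(\dd z),\qquad C:=2c+\int_0^\infty z^2\,\mu(\dd z),\qquad \gamma:=2\tbeta/C .
\]
The effective sample size is $N=n$ in the subcritical case and $N=\sum_{k=1}^nk^{-\gamma}$ in the critical case. Suppose that $\beta>0$ and that $\mu$ has, locally, a density of smoothness $r$. If $c=0$, let $\alpha$ be the index of its small jumps, as in $\mu(\dd z)=z^{-1-\alpha}\dd z$. The minimax rate is
\[
\begin{array}{ll}
(\log N)^{-r/\alpha}&\text{if $c=0$ and $0<\alpha<1$,}\\[1mm]
(\log N)^{-r}(\log\log N)^{-2r}&\text{if $c=0$ and $\alpha=1$,}\\[1mm]
(\log N)^{-r/(2-\alpha)}&\text{if $c=0$ and $1<\alpha<2$,}\\[1mm]
N^{-r/(2r+9+2\beta/c)}&\text{if $c>0$.}
\end{array}
\]
So the hardest case is $\alpha$ near $1$. Beyond that point more activity helps, and a diffusion part helps most. Informally, the process is nearly free of noise when it is close to zero, and strong fluctuations are what brings it there against the drift $\beta$. In the critical case with $\gamma>1$ there is no consistent estimator at all.

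The threshold $\gamma=1$ and the order $n^{1-\gamma}$ are familiar from critical Galton--Watson processes with immigration, see Pakes \cite{Pak} and, for the estimation of the immigration mean, Lu \cite{Lu}. For those processes Winnicki \cite{Win} proved nonexistence results for consistent estimators. Our estimator follows the minimum distance principle of \cite{NR}. In the lower bounds we use heavy tailed reference laws as Fan \cite{Fan} did in deconvolution, and the bump functions of Ingham \cite{Ing}. Supercritical processes, and processes with $c=0$ and finite $\mu$, are not considered.

\section{CBI processes}

Put $\HH:=\{\lambda\in\mathbb C:\Re\lambda\geq0\}$, $D_U:=\{\lambda\in\HH:|\lambda|\leq U\}$ and $\br\lambda:=1+|\lambda|$. The Laplace transform of a function or measure $f$ is $\cL f$. For a function $f$ on $\HH$ we write $|f|_j:=|f|+|f'|+\cdots+|f^{(j)}|$, which is again a function on $\HH$. The Sobolev space of order $r$ is $H^r(\RR)$. To fix ideas, we estimate the density of $\mu$ on $[1,2]$, and $\|\cdot\|$ is the norm of $L^2([1,2])$.

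\begin{Def}
Let $\alpha\in(0,2]$, $r>0$, $\kappa\in(0,1]$ and $L\geq1$. The class $\Theta=\Theta_\alpha(r,\kappa,L)$ consists of the tuples $\theta=(c,\beta,\tb,\nu,\mu)$, with Borel measures $\nu$ and $\mu$ on $(0,\infty)$, such that
\begin{enumerate}
\item[\rm(i)] $-L\leq\tb\leq0$, \ $1/L\leq\beta\leq L$, \ $\int(z^{\alpha\land(1-\kappa)}+z^6)\,\nu(\dd z)\leq L$, \ $\int(z^2+z^6)\,\mu(\dd z)\leq L$;
\item[\rm(ii)] on $(1/2,3)$ the measure $\mu$ has a density $m$, which is the restriction of a function of $H^r(\RR)$-norm at most $L$;
\item[\rm(iii)] if $\alpha=2$, then $1/L\leq c\leq L$ and $\int z^{2-\kappa}\mu(\dd z)\leq L$;
\item[\rm(iv)] if $\alpha<2$, then $c=0$ and $z^{2-\alpha}/L\leq\int_{(0,z]}y^2\mu(\dd y)\leq Lz^{2-\alpha}$ for $z\in(0,1]$.
\end{enumerate}
\end{Def}

No smoothness is required of $\nu$, and jumps of infinite variation are allowed also for $\alpha=2$. The letter $K\geq1$ stands for constants which may change from one occurrence to the next. These, and the constants in $\lesssim$, $\asymp$ and $\mathrm O(\cdot)$, depend only on $\alpha,r,\kappa,L$ unless stated otherwise.

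The branching and immigration mechanisms of $\theta$ are
\[
\varphi(\lambda):=c\lambda^2-\tb\lambda+\int(\ee^{-\lambda z}-1+\lambda z)\,\mu(\dd z),\qquad
\psi(\lambda):=\beta\lambda+\int(1-\ee^{-\lambda z})\,\nu(\dd z).
\]
On $\Theta$ we have $\varphi(u)\gtrsim u^2$ for $u\in[0,1]$. A Bernstein function is a function of the form $a_0+a_1\lambda+\int(1-\ee^{-\lambda z})\Lambda(\dd z)$ with $a_0,a_1\geq0$ and a measure $\Lambda$ on $(0,\infty)$. Both $\psi$ and $\varphi'$ are of this form. The next statement is contained in Duffie et al.\ \cite[Theorem 2.7]{DFS} and Li \cite[Chapter 3]{Li}.

\begin{Thm}
The transition kernels $P_t$ of the CBI process with parameter $\theta$ satisfy
\[
\int\ee^{-\lambda y}P_t(x,\dd y)=\ee^{-xv_t(\lambda)-w_t(\lambda)},\qquad\lambda\in\HH,
\]
where $\partial_tv_t=-\varphi(v_t)$, $v_0(\lambda)=\lambda$ and $w_t=\int_0^t\psi(v_s)\,\dd s$. The functions $v_t$ and $w_t$ are Bernstein functions vanishing at $0$.
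\end{Thm}

We abbreviate $v:=v_1$ and $w:=w_1$, and primes are derivatives in $\lambda$. The differential equation gives
\begin{equation}\label{julia}
\varphi(v_t)=v_t'\varphi,\qquad\psi-\psi(v_t)=w_t'\varphi,\qquad
v_t'=\exp\Bigl\{-\int_0^t\varphi'(v_s)\,\dd s\Bigr\}.
\end{equation}
The first identity is known in iteration theory as Julia's equation, see Kuczma et al.\ \cite{KCG}. Since $|1-\ee^{-u}|\leq4(1-\ee^{-|u|})$ on $\HH$, and by concavity, each Bernstein function $f$ satisfies
\begin{equation}\label{bern}
|f(\lambda)|\leq4f(|\lambda|),\qquad f(4|\lambda|)\leq4f(|\lambda|),\qquad\lambda\in\HH .
\end{equation}
Moreover, $|f^{(j)}(\lambda)|\leq|f^{(j)}(0)|$ for $j\geq1$. Differentiating the equations for $v_t$ and $w_t$ at $\lambda=0$, we get
\begin{equation}\label{der}
|v_t'|\leq\ee^{\tb t}\leq1\quad(t\geq0),\qquad|v_t'|_5+|w_t'|_5\lesssim1\quad(0\leq t\leq1).
\end{equation}
In particular, $|v_t(\lambda)|\leq|\lambda|$ and $\int y^6P_1(x,\dd y)\lesssim(1+x)^6$.

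Objects belonging to a second parameter $\theta^*$ carry a star, and $\Delta$ denotes differences, as in $\Delta v=v^*-v$. Differentiating $v_{1-t}(v_t^*)$ and $w_t^*+w_{1-t}(v_t^*)$ in $t$ and using \eqref{julia}, one obtains the Alekseev--Gr\"obner formulas
\begin{equation}\label{AG}
\Delta v=-\int_0^1(v_{1-t}'\Delta\varphi)(v_t^*)\,\dd t,\qquad
\Delta w=\int_0^1(\Delta\psi-w_{1-t}'\Delta\varphi)(v_t^*)\,\dd t .
\end{equation}

The following two propositions describe how strongly one transition smooths. They are proved in Appendix \ref{appA}.

\begin{Pro}\label{diff}
Let $\alpha=2$. For $\theta\in\Theta$, $\lambda\in\HH$ and $t\in(0,1]$,
\[
|v_t(\lambda)|\leq\frac{4L}t,\qquad
\Bigl|v_t(\lambda)-\frac\lambda{1+c\lambda t}\Bigr|\lesssim t^{\kappa-1},\qquad
|v'(\lambda)|\asymp\br\lambda^{-2},\qquad|\ee^{-w(\lambda)}|\asymp\br\lambda^{-\beta/c}.
\]
\end{Pro}

For $\alpha<2$ and $t\geq0$, let
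\[
\cU(t):=t^{1/(\alpha\land(2-\alpha))}\quad\text{if }\alpha\ne1,\qquad
\cU(t):=t\log^2(\ee+t)\quad\text{if }\alpha=1,
\]
and let $\Omega$ be the inverse function of $\cU$. Note that $\cU(2t)\asymp\cU(t)$ and $\Omega(2u)\asymp\Omega(u)$.

\begin{Pro}\label{jump}
Let $\alpha<2$ and $\theta\in\Theta$.
\begin{enumerate}
\item[\rm(i)] $\Re w(\ii\xi)\gtrsim\Omega(|\xi|)$ for real $\xi$ with $|\xi|\geq K$.
\item[\rm(ii)] For each $U\geq K$ there is a set $E$ with $D_1\cup[-\ii U,\ii U]\subset E\subset D_U$ and $v(E)\subset E$, on which $\Re(v+w)\lesssim\Omega(U)$.
\end{enumerate}
\end{Pro}

Consequently, for every $\alpha\in(0,2]$ there is a constant $\kappa_1\in(0,1)$ such that
\begin{equation}\label{decay}
|\ee^{-w(\ii\xi)}|\lesssim\br\xi^{-\kappa_1},\qquad\xi\in\RR,\quad\theta\in\Theta .
\end{equation}

Let $\PP_\theta$ be the law of the process started from $0$. For $n\geq2$ and an interval $I$, put
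\[
\cN_n(\theta):=\sum_{k=0}^{n-2}\EE_\theta(\ee^{-X_k}),\qquad T_n(I):=\#\{1\leq k\leq n-1:X_k\in I\}.
\]
The first quantity controls the second one, as we show in Appendix \ref{appB}.

\begin{Pro}\label{occ}
There are $x_0>0$ and numbers $p_\eta\in(0,1]$, $\eta\in(0,1/3]$, determined by the class $\Theta$, such that
\[
\PP_\theta(T_n(I)<j)\lesssim\Bigl(\frac j{p_\eta\cN_n(\theta)}\Bigr)^{1/2},\qquad j\in\NN,\quad n\geq2,\quad\theta\in\Theta,
\]
for each interval $I\subset[x_0,x_0+1]$ of length $\eta$. If $\alpha<2$, then $p_\eta\gtrsim\eta$.
\end{Pro}

\section{Main results}

First we construct the estimator. Given $\eta\in(0,1/3]$, consider the windows $I_1:=[x_0,x_0+\eta]$ and $I_2:=[x_0+2\eta,x_0+3\eta]$. Let $\tau_{i,1}<\tau_{i,2}<\cdots$ be the integer times at which $X$ lies in $I_i$. Let $\widehat N$ be the largest power of $2$ not exceeding $T_n(I_1)\land T_n(I_2)$, and let $\pi_i$ be the empirical distribution of $X_{\tau_{i,j}}$, $j\leq\widehat N$. We compare
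\begin{equation}\label{Phi}
\widehat\Phi_i(\lambda):=\frac1{\widehat N}\sum_{j=1}^{\widehat N}\ee^{-\lambda X_{\tau_{i,j}+1}}
\qquad\text{with}\qquad
\Phi_i^\theta(\lambda):=\int\ee^{-xv(\lambda)-w(\lambda)}\,\pi_i(\dd x)
\end{equation}
in the norm
\[
\tn f:=\sup_{\lambda\in\HH}\frac{|f|_2(\lambda)}{\br\lambda}
+\sup_{U\geq1}\Bigl(\frac1U\int_{-U}^U|f|_1(\ii\xi)^2\,\dd\xi\Bigr)^{1/2}.
\]
Let $\widehat\theta_n$ minimize $\sum_{i=1}^2\tn{\widehat\Phi_i-\Phi_i^\theta}$ over $\Theta$ up to an error $1/\widehat N$, and let $\widehat m_n$ be its branching jump density. If a window is not visited, we take a fixed element of $\Theta$.

The choice can be made measurably. Indeed, by \eqref{der} and \eqref{decay}, the functions $\partial_\lambda^l\ee^{-xv(\lambda)-w(\lambda)}$, $l\leq2$, lie in the separable space $C_0([x_0,x_0+1]\times\ii\RR)$. By the maximum principle, the infimum can therefore be taken over a fixed countable subset of $\Theta$.

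Now fix $b_0\leq0$, $\gamma>0$ and, if $\alpha=2$, also $\delta>0$. Let $\Theta^\circ$ be the set of those $\theta\in\Theta$ for which
\[
\tb=b_0,\qquad2\tbeta/C=\gamma,\qquad\text{and}\qquad\beta/c=\delta\quad\text{if }\alpha=2.
\]
In statements about $\Theta^\circ$, constants may also depend on $b_0,\gamma,\delta$. Put
\[
N_n:=\begin{cases}n&\text{if }b_0<0,\\ \sum_{k=1}^nk^{-\gamma}&\text{if }b_0=0,\end{cases}
\qquad
\varrho_n:=\begin{cases}N_n^{-r/(2r+9+2\delta)}&\text{if }\alpha=2,\\ \cU(\log N_n)^{-r}&\text{if }\alpha<2.\end{cases}
\]
We use $\eta:=1/(400L)$ if $\alpha=2$, and $\eta:=1/(100\,\cU(\log N_n))$ for large $N_n$ if $\alpha<2$.

\begin{Thm}\label{main}
Let $L$ be sufficiently large, given $\alpha,r,\kappa,b_0,\gamma,\delta$. If $b_0<0$, or $b_0=0$ and $\gamma\leq1$, then $\varrho_n$ is the minimax rate over $\Theta^\circ$. That is,
\begin{equation}\label{upper}
\lim_{A\to\infty}\limsup_{n\to\infty}\sup_{\theta\in\Theta^\circ}\PP_\theta(\|\widehat m_n-m\|>A\varrho_n)=0,
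\end{equation}
and there is $A_0>0$ such that
\begin{equation}\label{lower}
\liminf_{n\to\infty}\inf_{\widetilde m_n}\sup_{\theta\in\Theta^\circ}\PP_\theta(\|\widetilde m_n-m\|\geq A_0\varrho_n)\geq\frac17,
\end{equation}
where the infimum is over all estimators based on $X_1,\ldots,X_n$.

If $b_0=0$ and $\gamma>1$, then $\Theta^\circ$ contains two parameters such that no sequence of estimators of $m$ is weakly consistent at both.
\end{Thm}

In the presence of a diffusion part the estimator does not use $b_0$, $\gamma$ or $\delta$. It satisfies a non-asymptotic bound, which covers nearly critical sequences as well.

\begin{Thm}\label{adapt}
Let $\alpha=2$. For all $n\geq2$, $\theta\in\Theta$ and $A\geq1$,
\[
\PP_\theta\bigl(\|\widehat m_n-m\|>A\,\cN_n(\theta)^{-r/(2r+9+2\beta/c)}\bigr)\lesssim A^{-1/2}.
\]
\end{Thm}

\begin{Rem}
Let $\alpha<2$, $\kappa<2-\alpha$ and $b_0<0$. Replace $c=0$ by a fixed $c>0$ in each element of $\Theta^\circ$. This gives a subset of $\Theta_2(r,\kappa,L')$ for some $L'$, on which Theorem \ref{adapt} yields a polynomial rate. Hence, for one and the same family of jump measures, an arbitrarily small diffusion part turns a logarithmic minimax rate into a polynomial one.
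\proofend
\end{Rem}

\begin{Rem}
For $\alpha<2$, our proof of \eqref{lower} has $\nu=0$ and varies only $m$ on $[1,2]$. For $\alpha=2$ it keeps $c,\beta,\tb$ fixed, but uses a change of $\nu$ to mask a change of $\mu$. We do not claim that the rate for $\alpha=2$ is optimal when $\nu$ is known.
\proofend
\end{Rem}

Theorems \ref{main} and \ref{adapt} will be deduced from three statements. Write
\[
d(\theta^*,\theta):=\sum_{i=1}^2\tn{\Phi_i^{\theta^*}-\Phi_i^\theta},
\]
with the convention $d:=\infty$ if a window is not visited.

\begin{Thm}\label{fit}
For $\theta\in\Theta$, $n\geq2$, $\eta\in(0,1/3]$ and $1\leq A\leq p_\eta\cN_n(\theta)$,
\[
\PP_\theta\bigl(d(\widehat\theta_n,\theta)>A\,(p_\eta\cN_n(\theta))^{-1/2}\bigr)\lesssim A^{-1/2}.
\]
\end{Thm}

The second statement is deterministic.

\begin{Thm}\label{stab}
Let $\pi_1,\pi_2$ in \eqref{Phi} be arbitrary probability measures on $I_1,I_2$. Let $\theta,\theta^*\in\Theta$ and $\vare>0$ satisfy $d(\theta^*,\theta)\leq\vare$.
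\begin{enumerate}
\item[\rm(i)] If $\alpha=2$ and $\eta=1/(400L)$, then $\|\Delta m\|\lesssim\vare^{2r/(2r+9+2\beta/c)}$.
\item[\rm(ii)] If $\alpha<2$ and $K\leq U\leq1/(100\eta)$, then $\|\Delta m\|\lesssim U^{-r}+(\eta^{-3}\ee^{K\Omega(U)}\vare)^{1/2}$.
\end{enumerate}
\end{Thm}

For two parameters whose kernels $P_1$ and $P_1^*$ have densities $p$ and $p^*$, put
\[
h_{\theta,\theta^*}(x):=\int_0^\infty\bigl(\sqrt{p^*(x,y)}-\sqrt{p(x,y)}\bigr)^2\,\dd y .
\]

\begin{Thm}\label{close}
Let $L$ be sufficiently large.
\begin{enumerate}
\item[\rm(i)] If $\alpha=2$, then for each integer $J\geq2$ there are $\theta_s\in\Theta^\circ$, $s\in\{0,1\}^J$, with
$\|m_s-m_{s'}\|^2\asymp J^{-2r-1}\sum_j|s_j-s_j'|$, such that
\[
h_{\theta_s,\theta_{s'}}(x)\lesssim J^{-(2r+9+2\delta)}(1+x)^{-\gamma-1},\qquad x\geq0,
\]
whenever $s$ and $s'$ differ in one coordinate.
\item[\rm(ii)] If $\alpha<2$, then for each $U\geq K$ there are $\theta,\theta^*\in\Theta^\circ$ with $\|\Delta m\|\gtrsim U^{-r}$ and
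\[
h_{\theta,\theta^*}(x)\lesssim\ee^{-\Omega(U)/K}(1+x)^{-\gamma-1},\qquad x\geq0.
\]
\end{enumerate}
\end{Thm}

\noindent\textbf{Proof of Theorem \ref{adapt}.}
Here $p_\eta$ is a constant. Put $\vare:=A(p_\eta\cN_n(\theta))^{-1/2}$. If $A\leq p_\eta\cN_n(\theta)$, then Theorems \ref{fit} and \ref{stab} show that
\[
\|\widehat m_n-m\|\lesssim\vare^{2r/(2r+9+2\beta/c)}\lesssim A\,\cN_n(\theta)^{-r/(2r+9+2\beta/c)}
\]
outside an event of probability $\mathrm O(A^{-1/2})$. Otherwise $\vare\geq1$, and the same bound holds because $\|\widehat m_n-m\|\lesssim1$. It remains to rescale $A$.
\proofend

\medskip
\noindent\textbf{Proof of Theorem \ref{main}.}
By Lemma \ref{size}, $\cN_n(\theta)\asymp N_n$ on $\Theta^\circ$. So \eqref{upper} for $\alpha=2$ follows from Theorem \ref{adapt}.

Let $\alpha<2$ and $N_n\to\infty$. Since $1/\eta$ is at most a power of $\log N_n$, we have $p_\eta\cN_n(\theta)\geq N_n^{3/4}$ for large $n$. By Theorem \ref{fit} with $A=N_n^{1/8}$, the probability of $d(\widehat\theta_n,\theta)\leq N_n^{-1/4}$ tends to $1$ uniformly on $\Theta^\circ$. Apply Theorem \ref{stab}(ii) with $U=\cU((8K)^{-1}\log N_n)$, where $K$ is the constant in the exponent there. The first term is of order $\varrho_n$, and the second one is $\eta^{-3/2}N_n^{-1/16}=\mathrm o(\varrho_n)$. This proves \eqref{upper}.

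We turn to the lower bounds. With a large constant $K_0$, take in Theorem \ref{close}
\[
J:=\bigl\lceil(K_0N_n)^{1/(2r+9+2\delta)}\bigr\rceil,\qquad\text{respectively}\qquad U:=\cU(K_0\log(2+N_n)).
\]
By Lemma \ref{size}, each pair considered there satisfies $\sum_{k<n}\EE_\theta h_{\theta,\theta^*}(X_k)\leq1/400$. By Lemma \ref{test}, the two error probabilities of any test between the members of such a pair add up to at least $1/2$. For $\alpha<2$ this gives \eqref{lower} at once.

For $\alpha=2$ we use Assouad's argument, see Tsybakov \cite[Chapter 2]{Tsy}. Let $\widetilde s$ minimize $\|\widetilde m_n-m_s\|$ over $s$. Under the uniform prior each coordinate of $\widetilde s$ is wrong with probability at least $1/4$. Hence, for some $s$, the expected number of wrong coordinates is at least $J/4$. As this number is at most $J$, it is at least $J/8$ with probability at least $1/7$. On that event
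$\|\widetilde m_n-m_s\|\geq\frac12\|m_{\widetilde s}-m_s\|\gtrsim J^{-r}\asymp\varrho_n$.

Finally, let $b_0=0$ and $\gamma>1$. Then $N_n$ can be replaced by $\sup_nN_n<\infty$ in the choice of $J$ and $U$. We obtain a fixed pair with $\|\Delta m\|>0$ which no sequence of tests separates, and the last assertion follows.
\proofend

\section{Proof of Theorem \ref{fit}}

Fix $i\in\{1,2\}$. Write $\tau_j:=\tau_{i,j}$, $Y_j:=X_{\tau_j+1}$ and
\[
\zeta_j(\lambda):=\ee^{-\lambda Y_j}-\ee^{-X_{\tau_j}v(\lambda)-w(\lambda)},\qquad Z_N:=\sum_{j=1}^N\zeta_j,
\]
where $Y_j:=0$ and $\zeta_j:=0$ if $\tau_j=\infty$. With $\cF_k:=\sigma(X_0,\ldots,X_k)$, the function $Z_{j-1}$ is $\cF_{\tau_j}$-measurable, and $\zeta_j$ and its derivatives are centred given $\cF_{\tau_j}$.

\begin{Lem}\label{noise}
We have $\EE_\theta\tn{Z_N}^2\lesssim N$ for $N\in\NN$.
\end{Lem}

\noindent\textbf{Proof.}
Since $\EE(Y_j^6\,|\,\cF_{\tau_j})\lesssim1$, orthogonality gives $\EE|Z_N|_3(\ii\xi)^2\lesssim N$. For $l\leq2$, the function $F:=Z_N^{(l)}/(1+\lambda)$ attains its maximum modulus over $\HH$ on the imaginary axis. There $\sup|F|^2\leq\int(|F|^2+|F'|^2)\,\dd\xi$. Thus
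\[
\EE\sup_{\lambda\in\HH}\br\lambda^{-2}|Z_N|_2(\lambda)^2\lesssim\int\br\xi^{-2}\EE|Z_N|_3(\ii\xi)^2\,\dd\xi\lesssim N .
\]

For the second part of the norm it is enough to consider $U\in\{1,2,4,\ldots\}$. Let $(f,g)_U:=U^{-1}\int_{-U}^Uf(\ii\xi)\overline{g(\ii\xi)}\,\dd\xi$, with norm $\|\cdot\|_U$, and let $l\in\{0,1\}$. Then
\[
\|Z_N^{(l)}\|_U^2=\sum_{j=1}^N\|\zeta_j^{(l)}\|_U^2+2\Re\sum_{j=1}^N(Z_{j-1}^{(l)},\zeta_j^{(l)})_U .
\]
The first sum is at most $K\sum_j(1+Y_j^2)$, which does not depend on $U$ and has mean $\mathrm O(N)$. The second sum is a martingale in $N$. By \eqref{der} and \eqref{decay},
$|\EE(Y_j^{2l}\ee^{-\ii uY_j}\,|\,\cF_{\tau_j})|\lesssim\br u^{-\kappa_1}$ on $\{\tau_j<\infty\}$. Bounding a variance by a second moment, we get for $\cF_{\tau_j}$-measurable $f$ that
\[
\EE\bigl(|(f,\zeta_j^{(l)})_U|^2\,\big|\,\cF_{\tau_j}\bigr)
\lesssim\frac1{U^2}\int_{-U}^U\!\int_{-U}^U\frac{|f(\ii\xi)||f(\ii\xi')|}{\br{\xi-\xi'}^{\kappa_1}}\,\dd\xi\,\dd\xi'
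\lesssim U^{-\kappa_1}\|f\|_U^2 .
\]
As $\EE\|Z_{j-1}^{(l)}\|_U^2\lesssim j$, the martingale has $L^2$-norm $\mathrm O(NU^{-\kappa_1/2})$. These bounds have sum $\mathrm O(N)$ over dyadic $U$.
\proofend

\medskip
\noindent\textbf{Proof of Theorem \ref{fit}.}
Let $j:=\lceil p_\eta\cN_n(\theta)/A\rceil$. By Proposition \ref{occ}, both windows are visited at least $j$ times outside an event of probability $\mathrm O(A^{-1/2})$. In that case $\widehat N\geq j/2$. Writing $Z_{i,N}$ for the sum belonging to $I_i$, the definition of $\widehat\theta_n$ then gives
\[
d(\widehat\theta_n,\theta)\leq2\sum_{i=1}^2\tn{\widehat\Phi_i-\Phi_i^\theta}+\frac1{\widehat N}
\leq2\sum_{i=1}^2\sum_{l\geq0:\,2^l\geq j/2}2^{-l}\tn{Z_{i,2^l}}+\frac2j .
\]
By Lemma \ref{noise}, the right-hand side has mean $\lesssim j^{-1/2}\leq A^{1/2}(p_\eta\cN_n(\theta))^{-1/2}$. Markov's inequality completes the proof.
\proofend

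\section{Proof of Theorem \ref{stab}}

We pass from $\Phi_1,\Phi_2$ to $v$, from $v$ to $\varphi$, and from $\varphi$ to $m$. Throughout, $\theta,\theta^*\in\Theta$.

\begin{Lem}\label{step1}
Let $\lambda\in\HH$ satisfy $|v(\lambda)|\lor|v^*(\lambda)|\leq1/(100\eta)$. Then, at the point $\lambda$,
\[
|\Delta v|_j\lesssim\eta^{-3}\ee^{\Re(x_0v+w)}\bigl(|\Delta\Phi_1|_j+|\Delta\Phi_2|_j\bigr),\qquad j\in\{1,2\}.
\]
\end{Lem}

\noindent\textbf{Proof.}
On the disc $|u|\leq1/(100\eta)$ we have $|\ee^{-(x-x_0)u}-1|\leq1/30$ for $x\in I_1\cup I_2$. Hence
$\Gamma_i(u):=\log\int\ee^{-(x-x_0)u}\pi_i(\dd x)$ satisfies
\[
|\Gamma_i|\leq\frac1{20},\qquad|\Gamma_i|_3\lesssim1,\qquad\Bigl|\Gamma_i'+\int(x-x_0)\,\pi_i(\dd x)\Bigr|\leq\frac\eta4 .
\]
The windows are at distance $\eta$, so $\Re(\Gamma_1-\Gamma_2)'\geq\eta/2$. For $G:=\ee^{\Gamma_1-\Gamma_2}$ it follows that, on the disc,
\[
|G(u)-G(u')|\gtrsim\eta|u-u'|,\qquad|G'|\gtrsim\eta,\qquad|G|_3\lesssim1 .
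\]
Since $\Phi_i=\exp\{-x_0v-w+\Gamma_i(v)\}$, we have $\Phi_1/\Phi_2=G\circ v$ and, by \eqref{der},
$|\Phi_i|_2\asymp|\Phi_i|\asymp\ee^{-\Re(x_0v+w)}$.

Let $\epsilon:=\ee^{\Re(x_0v+w)}(|\Delta\Phi_1|_j+|\Delta\Phi_2|_j)$. If $\epsilon$ exceeds a small constant, then the claim follows from $|\Delta v|_2\lesssim1/\eta$. Otherwise the quotient rule gives $|G\circ v^*-G\circ v|_j\lesssim\epsilon$. By the chain rule we obtain, in turn, $|\Delta v|\lesssim\epsilon/\eta$, $|\Delta v'|\lesssim\epsilon/\eta^2$ and, if $j=2$, $|\Delta v''|\lesssim\epsilon/\eta^3$.
\proofend

\medskip
Subtracting Julia's equations for $\theta$ and $\theta^*$ gives
\[
v'\Delta\varphi-(\Delta\varphi)(v)=\varphi^*(v^*)-\varphi^*(v)-\varphi^*\Delta v' .
\]
As $|\varphi^*|_1(y)\lesssim\br y^2$, we conclude that
\begin{equation}\label{one}
|v'(\lambda)\Delta\varphi(\lambda)-\Delta\varphi(v(\lambda))|\lesssim\br\lambda^2|\Delta v|_1(\lambda),\qquad\lambda\in\HH .
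\end{equation}
Iterating \eqref{one} all the way to the fixed point $0$ would lose a power of the error, because $v_k'$ is of order $k^{-2}$ in the critical case. Near $0$ we therefore use another functional equation. The outcome is that the time-one map determines the branching mechanism in an almost Lipschitz way, uniformly up to criticality.

\begin{Pro}\label{step2}
Let $D_1\subset E\subset D_U$ and $v(E)\subset E$. If $\sup_E|\Delta v|_2\leq\epsilon$ with $\epsilon\in(0,1/2]$, then
\[
\sup_E|\Delta\varphi|\lesssim U^{35}\,\epsilon\log(1/\epsilon).
\]
\end{Pro}

\noindent\textbf{Proof.}
First we work near $0$. Put $Q:=\int_0^1v_t'\,\dd t$. By \eqref{julia},
\begin{equation}\label{Q}
\lambda-v(\lambda)=Q(\lambda)\varphi(\lambda).
\end{equation}
The functions $Q$ and $v'$ are uniformly Lipschitz, and they are at least $\ee^{-L}$ at $0$. So there is a constant $\rho\in(0,1]$ such that their real parts are at least $\ee^{-L}/2$ on $D_\rho$, for all parameters in $\Theta$. For $\lambda\in D_\rho$ let
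\[
\lambda_s:=(1-s)\lambda+sv(\lambda)\in D_\rho,\qquad S(\lambda):=\int_0^1\bigl(v'(\lambda_s)-v'(\lambda)\bigr)\,\dd s .
\]
Then $v-v\circ v=(\lambda-v)(v'+S)$. Inserting \eqref{Q} on both sides and using $\varphi(v)=v'\varphi$, we get $Q(v)\,v'=Q\,(v'+S)$. All four factors have positive real part, so with principal logarithms
\begin{equation}\label{cohom}
\log Q(v)-\log Q=S\int_0^1\frac{\dd s}{v'+sS}.
\end{equation}
The denominator has real part at least $\ee^{-L}/2$, and $|S|\lesssim|\lambda|$. Since $\Delta v(0)=0$, we have $|\lambda_s^*-\lambda_s|\leq|\Delta v(\lambda)|\leq\epsilon|\lambda|$. Therefore
\[
|\Delta S|\leq\int_0^1\bigl(|\Delta v'(\lambda_s)-\Delta v'(\lambda)|+|(v^*)'(\lambda_s^*)-(v^*)'(\lambda_s)|\bigr)\,\dd s\lesssim\epsilon|\lambda| .
\]
Subtract the two versions of \eqref{cohom}, and use that $\log Q^*$ is Lipschitz. For $q:=\log Q^*-\log Q$ this yields
\[
|q(v(\lambda))-q(\lambda)|\lesssim\epsilon|\lambda|,\qquad\lambda\in D_\rho .
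\]
The function $q$ is Lipschitz, and $|q(0)|\lesssim\epsilon$ because $Q(0)=\int_0^1v'(0)^t\,\dd t$. Since $\varphi(u)\gtrsim u^2$ on $[0,1]$, \eqref{bern} gives $|v_j(\lambda)|\leq4v_j(1)\lesssim1/(1+j)$. Summing along the orbit up to $k=\lceil1/\epsilon\rceil$, we find
\[
|q(\lambda)|\lesssim\epsilon+\frac1k+\epsilon\sum_{j<k}\frac1{1+j}\lesssim\epsilon\log(1/\epsilon).
\]
By \eqref{Q}, $|\Delta\varphi|\lesssim\epsilon\log(1/\epsilon)$ on $D_\rho$.

Now let $\lambda\in E$, and let $k$ be the least integer with $v_k(U)\leq\rho/4$. Then $v_k(\lambda)\in D_\rho$ by \eqref{bern}. We have $k\lesssim U$ because $\varphi\gtrsim1$ on $[\rho/4,\infty)$, and also $v_k(U)\geq v(\rho/4)\gtrsim1$. Apply \eqref{one} at $v_j(\lambda)\in E$, multiply by $|v_{k-j-1}'(v_{j+1}(\lambda))|\leq1$, and sum over $j<k$. This gives
\[
|v_k'(\lambda)\Delta\varphi(\lambda)-\Delta\varphi(v_k(\lambda))|\lesssim U^3\epsilon .
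\]
Finally, $|\varphi'(v_t(\lambda))|\leq16\,\varphi'(v_t(U))$ by \eqref{bern}. Hence, by \eqref{julia},
\[
|v_k'(\lambda)|\geq v_k'(U)^{16}=\Bigl(\frac{\varphi(v_k(U))}{\varphi(U)}\Bigr)^{16}\gtrsim U^{-32},
\]
and the assertion follows.
\proofend

\begin{Lem}\label{step3}
For $U\geq1$ we have $\|\Delta m\|\lesssim\bigl(\int_{-U}^U|\Delta\varphi(\ii u)|^2\,\dd u\bigr)^{1/2}+U^{-r}$.
\end{Lem}

\noindent\textbf{Proof.}
Take a smooth $\chi$ with compact support in $(1/2,3)$ and $\chi=1$ on $[1,2]$. Write $\chi(z)=\int F(u)\ee^{-\ii uz}\dd u$ with a Schwartz function $F$. Since $\chi$ vanishes near $0$, each translate of $F$ is orthogonal to the polynomials. Fubini's theorem thus gives
\[
\cL(\chi\Delta m)(\ii\xi)=\int F(u-\xi)\,\Delta\varphi(\ii u)\,\dd u .
\]
We estimate the $L^2$-norm in $\xi$. The range $|\xi|>U/2$ contributes $\mathrm O(U^{-r})$, because $\chi\Delta m$ is bounded in $H^r(\RR)$. For $|\xi|\leq U/2$, the integral over $|u|\leq U$ is handled by Young's inequality. The integral over $|u|>U$ is $\mathrm O(U^{-r-1})$, as $|\Delta\varphi(\ii u)|\lesssim\br u^2$ and $F$ decays rapidly. Plancherel's identity completes the proof.
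\proofend

\medskip
\noindent\textbf{Proof of Theorem \ref{stab}.}
(i) We may assume that $\vare$ is small. By Proposition \ref{diff}, $|v|\lor|v^*|\leq4L=1/(100\eta)$ on $\HH$, so Lemma \ref{step1} yields
\[
|\Delta v|_j\lesssim\br\lambda^{\beta/c}\bigl(|\Delta\Phi_1|_j+|\Delta\Phi_2|_j\bigr),\qquad j\in\{1,2\}.
\]
In particular, $|\Delta v|_2\lesssim\vare$ on $D_{4L}$. By Proposition \ref{step2}, $|\Delta\varphi|\lesssim\vare\log(1/\vare)$ on $D_{4L}$, and this set contains $v(\HH)$. Now \eqref{one} and $|v'|\asymp\br\lambda^{-2}$ give
\[
|\Delta\varphi(\ii\xi)|\lesssim\br\xi^2\vare\log(1/\vare)+\br\xi^{4+\beta/c}\bigl(|\Delta\Phi_1|_1+|\Delta\Phi_2|_1\bigr)(\ii\xi).
\]
By Lemma \ref{step3},
\[
\|\Delta m\|\lesssim U^{5/2}\vare\log(1/\vare)+U^{9/2+\beta/c}\vare+U^{-r}.
\]
Choose $U=\vare^{-1/(r+9/2+\beta/c)}$, and note that $\log(1/\vare)\lesssim U^2$.

(ii) Let $E$ be the set from Proposition \ref{jump}. On $E$ we have $|v|\lor|v^*|\leq U\leq1/(100\eta)$. By Lemma \ref{step1}, $\sup_E|\Delta v|_2\leq\epsilon:=K\eta^{-3}U\ee^{K\Omega(U)}\vare$. If $\epsilon\leq1/2$, then Proposition \ref{step2} and Lemma \ref{step3} give $\|\Delta m\|\lesssim U^{36}\epsilon^{1/2}+U^{-r}$. For $\epsilon>1/2$ this bound is trivial. The powers of $U$ are absorbed by increasing $K$ in the exponent.
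\proofend

\section{Proof of Theorem \ref{close}}

In this section $M\geq3$ is a large integer, chosen at the end of each construction in terms of $r,\gamma,\delta$. The number $a>0$ is small, depending on $M$, and constants may depend on both.

\begin{Lem}\label{real}
If $\theta\in\Theta$ and $m\gtrsim1$ on $[1,2]$, then $\Re v(\lambda)\gtrsim|\lambda|^2\land1$ on $\HH$.
\end{Lem}

\noindent\textbf{Proof.}
Write $v_t(\lambda)=\sigma_t+\ii\tau_t$. Since $|\varphi(y)|\lesssim|y|$ on $D_1$, we have $|v_t(\lambda)|\gtrsim|\lambda|\land1$ for $t\leq1$. Whenever $\sigma_t\leq1$,
\[
\partial_t\sigma_t=-\varphi(\sigma_t)+c\tau_t^2+\int\ee^{-\sigma_tz}(1-\cos\tau_tz)\,\mu(\dd z)
\geq-K\sigma_t+\frac{\tau_t^2\land1}K .
\]
As $|v_t|^2\land1\leq\sigma_t+\tau_t^2\land1$, the right-hand side is at least $-K\sigma_t+(|\lambda|^2\land1)/K$, with a larger $K$. The claim follows by comparison.
\proofend

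\medskip
\noindent\textbf{Proof of Theorem \ref{close}(ii).}
Let $\theta$ have $c=0$, $\tb=b_0$, $\nu=0$, $\mu(\dd z)=z^{-1-\alpha}\mathbf 1_{(0,4)}(z)\,\dd z$ and $\beta=\gamma C/2$.

The series $\sum_j1/\cU(j)$ converges, so there are numbers $a_j$ proportional to $1/\cU(j)$ with sum $1$. Let $g$ be the density of $1$ plus a sum of independent random variables uniformly distributed on $[0,a_j]$, $j\in\NN$. It is supported in $[1,2]$, and
\[
|\cL g(\lambda)|\leq\prod_j\Bigl(1\land\frac2{a_j|\lambda|}\Bigr)\lesssim\ee^{-\Omega(|\lambda|)/K},\qquad\lambda\in\HH,
\]
because at least $\Omega(|\lambda|)/K-1$ factors are below $1/\ee$. In particular, $g$ is smooth. Define $\theta^*$ by changing only the density of $\mu$, by
\[
\Delta m(z):=aU^{-r-M}\frac{\dd^M}{\dd z^M}\bigl(g(z)\cos Uz\bigr).
\]
For $U\geq K$, the supremum norm and the $H^r$-norm of $\Delta m$ are small with $a$, while $\|\Delta m\|\asymp U^{-r}$. The moments of $\Delta m$ of order at most $2$ vanish. Thus $\theta,\theta^*\in\Theta^\circ$ for large $L$, and
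\[
\Delta\varphi(y)=\tfrac12aU^{-r}(y/U)^M\bigl(\cL g(y-\ii U)+\cL g(y+\ii U)\bigr).
\]
On $D_{U/2}$ this is $\mathrm O((|y|\land1)^M\ee^{-\Omega(U)/K})$. By \eqref{AG} and \eqref{der}, the same bound holds there for $\Delta v$ and $\Delta w$. Together with Proposition \ref{jump}(i) and Lemma \ref{real}, this gives
\[
\bigl|\Delta(\ee^{-xv-w})(\ii\xi)\bigr|\lesssim(1+x)(|\xi|\land1)^M
\exp\Bigl\{-\frac{x(\xi^2\land1)+\Omega(|\xi|)+\Omega(U)}K\Bigr\}
\]
for $|\xi|\leq U/2$. For $|\xi|>U/2$, each of the two transforms obeys such a bound separately. By Fourier inversion,
\[
\sup_y|\Delta p(x,y)|\lesssim(1+x)^{1-M/2}\ee^{-\Omega(U)/K}.
\]
By Markov's inequality, $\int|\Delta p(x,y)|\,\dd y\leq R\sup_y|\Delta p(x,y)|+K(1+x)/R$ for all $R>0$. Optimizing in $R$, we get
\[
h_{\theta,\theta^*}(x)\leq\int|\Delta p(x,y)|\,\dd y\lesssim(1+x)^{1-M/4}\ee^{-\Omega(U)/K}.
\]
It remains to take $M\geq4\gamma+8$.
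\proofend

\medskip
For the rest of the section let $\alpha=2$. We start from $c=1$, $\beta=\delta$, $\tb=b_0$ and the jump densities
\[
A_1\mathbf 1_{(0,4)}(z)\quad\text{for }\mu,\qquad A_2(1+z)^{-9}\quad\text{for }\nu .
\]
Taking $A_1$ large, we can choose $A_2>0$ so that $2\tbeta/C=\gamma$. Fix a non-zero smooth function $g$ with compact support in $(0,1)$, and put $z_j:=1+(j-1)/J$. The parameter $\theta_s$ is obtained by adding, for each $j$ with $s_j=1$,
\[
aJ^{-r}g^{(M+6)}(J(z-z_j))\qquad\text{and}\qquad-\delta aJ^{-r-1}g^{(M+5)}(J(z-z_j))
\]
to the densities of $\mu$ and $\nu$, respectively.

For different $j$ these functions have disjoint supports in $[1,2]$, and their moments of order at most $2$ vanish. Their sums have supremum norm at most a constant times $a$. So has the $H^r$-norm of the first sum, by interpolation between integer orders. Hence, for small $a$ and large $L$, the perturbed densities are at least half of the original ones, $\theta_s\in\Theta^\circ$, and the distances $\|m_s-m_{s'}\|$ are as claimed. The jump measures have uniformly bounded mass, so Proposition \ref{diff} applies with $\kappa=1$.

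For each $\theta_s$, \eqref{julia} gives
\[
v_t'(y)=\frac{\varphi(v_t(y))}{\varphi(y)},\qquad
\frac\delta y-w_t'(y)=\frac{\delta\varphi(y)/y-\psi(y)+\psi(v_t(y))}{\varphi(y)} .
\]
Let $t\in[1/2,1]$ and $|y|\geq K$. Both numerators are bounded together with five derivatives, since $v_t$ is bounded and the linear terms of $\delta\varphi(y)/y$ and $\psi(y)$ cancel. Also $|1/\varphi|_5\lesssim|y|^{-2}$. Therefore
\begin{equation}\label{sym}
|v_t'|_5(y)+|\delta/y-w_t'|_5(y)\lesssim|y|^{-2},\qquad t\in[1/2,1],\quad|y|\geq K .
\end{equation}
In particular, $yP_1(x,\dd y)$ has an integrable Fourier transform. As $P_1(x,\{0\})=0$, the transition density $p$ exists. Further, the limit $\overline v:=v(\infty)\asymp1$ satisfies $|v(\lambda)-\overline v|\lesssim\br\lambda^{-1}$.

\begin{Lem}\label{dens}
For each $\theta_s$ we have $p(x,y)\gtrsim\ee^{-x\overline v}y^{-10}$ for $x\geq0$ and $y\geq1/8$.
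\end{Lem}

\noindent\textbf{Proof.}
Let $Q_t(x,\cdot)$ be the law with Laplace transform $\ee^{-xv_t}$. Since $P_1(x,\cdot)=Q_1(x,\cdot)*P_1(0,\cdot)$ and $Q_1(x,\{0\})=\ee^{-x\overline v}$, we may take $x=0$.

The Bernstein function $w$ has no linear term. Let $\Lambda$ be its L\'evy measure. By \eqref{sym}, the Laplace transform $w'$ of $z\Lambda(\dd z)$ equals $\delta/(1+\lambda)+\mathrm O(\br\lambda^{-2})$. Thus $z\Lambda(\dd z)-\delta\ee^{-z}\mathbf 1_{\{z>0\}}\dd z$ has a uniformly H\"older continuous density on $\RR$, which vanishes for $z\leq0$. So $\Lambda(\dd z)\geq\dd z$ on $(0,z_*)$ for a constant $z_*\in(0,1)$.

Accordingly, $P_1(0,\cdot)=\Pi_1*\Pi_2$, where $\Pi_1$ is compound Poisson with L\'evy measure $\mathbf 1_{(0,z_*)}\dd z$ and $\Pi_2$ is infinitely divisible. The absolutely continuous part of $\Pi_1$ has density $\gtrsim1$ on $(0,10]$. For a large constant $u$, Proposition \ref{diff} gives
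\[
\Pi_2([0,1/16])\geq P_1(0,[0,1/16])\geq\ee^{-w(u)}-\ee^{-u/16}\gtrsim1 .
\]
This proves the claim for $y\leq10$.

Let $y>10$. From $w=\int_0^1\psi(v_t)\,\dd t$ we see that $\Lambda\geq\int_0^1\!\int Q_t(z,\cdot)\,\nu(\dd z)\,\dd t$ on $(0,\infty)$. The law $Q_t(z,\cdot)$ has mean $z\ee^{\tb t}$ and variance $\mathrm O(zt)$. By Chebyshev's inequality, it gives mass at least $1/2$ to $[y-5,y-2]$ if $z\in[y-4,y-3]$ and $t\leq1/(Ky)$. Hence $\Lambda([y-5,y-2])\gtrsim y^{-10}$. Considering the event that exactly one jump exceeds $1$, we obtain
\[
p(0,y)\gtrsim\Pi_2([y-5,y-1])\geq\Lambda([y-5,y-2])\,\Pi_2([0,1/16])\gtrsim y^{-10}.
\]
\proofend

From now on $\theta$ and $\theta^*$ are two of the $\theta_s$ which differ only in the $j$th coordinate. Put $\omega(u):=(u\land u^{-1})^M$.

\begin{Lem}\label{pert}
For $\lambda\in\HH$,
\[
|\Delta v|_5+|\Delta w|_5\lesssim J^{-r-1}\br\lambda^{-4}\ee^{-\Re\lambda/4}\,\omega(|\lambda|/J)+J^{-M}(|\lambda|\land1)^M .
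\]
\end{Lem}

\noindent\textbf{Proof.}
By construction,
\[
\Delta\varphi(y)=\pm aJ^{-r-1}\ee^{-z_jy}(y/J)^{M+6}\cL g(y/J),\qquad\Delta\psi(y)=\frac\delta y\,\Delta\varphi(y).
\]
The function $\cL g$ and its derivatives decay rapidly on $\HH$, so
$|\Delta\varphi|_5+|\Delta\psi|_5\lesssim J^{-r-1}\ee^{-\Re y}\omega(|y|/J)$.
The integrands in \eqref{AG} are $v_{1-t}'\Delta\varphi$ and $(\delta/y-w_{1-t}')\Delta\varphi$, evaluated at $y_t:=v_t^*(\lambda)$. If $|y_t|$ is large, then $t\leq1/2$ by Proposition \ref{diff}, and \eqref{sym} applies. Otherwise we use \eqref{der}. The chain rule and \eqref{der} now give
\[
|\Delta v|_5+|\Delta w|_5\lesssim J^{-r-1}\int_0^1\br{y_t}^{-2}\ee^{-\Re y_t}\,\omega(|y_t|/J)\,\dd t .
\]
Since $|y_t|\leq|\lambda|$, the claim follows for $|\lambda|\leq K$. Let $|\lambda|>K$. By Proposition \ref{diff},
\[
y_t=\frac\lambda{1+\lambda t}+\mathrm O(1),\qquad\Re y_t=\frac{\Re\lambda+t|\lambda|^2}{|1+\lambda t|^2}+\mathrm O(1).
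\]
If $t|\lambda|\geq1$, then $\Re y_t\geq1/(4t)-K\geq|y_t|/4-K$, so the integrand is $\mathrm O(J^{-M})$. If $t|\lambda|\leq1$, then $|y_t|\asymp|\lambda|$ and $\Re y_t\geq(\Re\lambda+t|\lambda|^2)/4-K$. Integration of $\ee^{-t|\lambda|^2/4}$ supplies the remaining factor $|\lambda|^{-2}$.
\proofend

\medskip
\noindent\textbf{Proof of Theorem \ref{close}(i).}
By symmetry we may suppose that $\overline v\leq\overline v^{\,*}$. Fix $x\geq0$, and let
\[
f(y):=y\,\Delta p(x,y),\qquad\underline v:=\Re v\land\Re v^*,\qquad\ell:=2r+9+2\delta .
\]
Then $\cL f=-\partial_\lambda\Delta(\ee^{-xv-w})$. We bound this in two ways. The first uses $\ee^{-F^*}-\ee^{-F}=-\Delta F\int_0^1\ee^{-F-s\Delta F}\dd s$ with $F=xv+w$. The second estimates the two terms separately by \eqref{sym} and \eqref{der}. With Proposition \ref{diff} we get
\[
|\cL f|_4\lesssim(1+x)^6\ee^{-x\underline v}\br\lambda^{-\delta}\min\bigl\{|\Delta v|_5+|\Delta w|_5,\ \br\lambda^{-1}\bigr\}.
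\]
Since $\min\{u_1+u_2,u_3\}\leq u_1+u_2^{1/4}u_3^{3/4}$, Lemma \ref{pert} yields $|\cL f|_4\lesssim(1+x)^6\ee^{-x\underline v}B$, where
\[
B(\lambda):=J^{-r-1}\br\lambda^{-4-\delta}\ee^{-\Re\lambda/4}\omega(|\lambda|/J)+J^{-M/4}(|\lambda|\land1)^{M/4}\br\lambda^{-3/4}.
\]
For $M\geq4+\delta$ and $\sigma\geq0$,
\begin{equation}\label{B}
\int B(\sigma+\ii\xi)^2\,\dd\xi\lesssim J^{-\ell}\ee^{-\sigma/2}+J^{-M/2}.
\end{equation}

First we treat $y\geq1/8$. Choose a constant $\xi_1$ such that $\underline v(\ii\xi)\geq3\overline v/4$ for $|\xi|\geq\xi_1$. By a smooth even cutoff in frequency, write $f=f_1+f_2$, where the Fourier transforms of $f_1$ and $f_2$ are supported in $\{|\xi|\geq\xi_1\}$ and $\{|\xi|\leq2\xi_1\}$, respectively. Distinguishing which of $|f_1|$ and $|f_2|$ is larger, we see that
\[
(\sqrt{p^*}-\sqrt p)^2\leq\frac{(\Delta p)^2}p\land|\Delta p|\leq\frac{4f_1^2}{y^2p}+\frac{2|f_2|}y .
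\]
By Lemma \ref{dens}, Plancherel's identity and \eqref{B},
\begin{align*}
\int_{1/8}^\infty\frac{f_1^2}{y^2p}\,\dd y&\lesssim\ee^{x\overline v}\int y^8f_1^2\,\dd y
\lesssim\ee^{x\overline v}\int_{|\xi|\geq\xi_1}|\cL f|_4(\ii\xi)^2\,\dd\xi\\
&\lesssim(1+x)^{12}\ee^{-x\overline v/2}(J^{-\ell}+J^{-M/2}).
\end{align*}
For $|\xi|\leq2\xi_1$ we have $B(\ii\xi)\lesssim(|\xi|/J)^{M/4}$, and $\underline v(\ii\xi)\gtrsim\xi^2$ by Lemma \ref{real}. By the Cauchy--Schwarz inequality with weight $1+y^2$,
\[
\int|f_2|\,\dd y\lesssim\Bigl(\int_{|\xi|\leq2\xi_1}|\cL f|_1(\ii\xi)^2\,\dd\xi\Bigr)^{1/2}\lesssim J^{-M/4}(1+x)^{6-M/8}.
\]

Next we treat $y\leq1/8$. Apply Plancherel's identity on the line $\Re\lambda=\sigma:=M\log J\geq1$, where $\underline v\gtrsim1$. By \eqref{B},
\[
\int_0^{1/8}f^2\,\dd y\leq\ee^{\sigma/4}\int_0^\infty\ee^{-2\sigma y}f^2\,\dd y\lesssim\ee^{-x/K}J^{-M/4}.
\]
For $u\in(0,1]$ we have $P_1(x,[0,u])\leq\ee^{1-xv(1/u)-w(1/u)}\lesssim\ee^{-x/K}u^\delta$, and likewise for $P_1^*$. With $u=J^{-M/16}$ it follows that
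\[
\int_0^{1/8}|\Delta p|\,\dd y\lesssim\ee^{-x/K}(u^\delta+u^{-1}J^{-M/8})=\ee^{-x/K}(J^{-\delta M/16}+J^{-M/16}).
\]
For sufficiently large $M$, each of the three contributions to $h_{\theta,\theta^*}(x)$ is $\mathrm O(J^{-\ell}(1+x)^{-\gamma-1})$.
\proofend

\appendix
\vspace*{5mm}
\noindent{\bf\Large Appendices}

\section{On Laplace transforms of CBI processes}\label{appA}

\noindent\textbf{Proof of Proposition \ref{diff}.}
Since $\varphi(u)\geq cu^2$ for $u\geq0$, we have $v_t(u)\leq1/(ct)$. The first bound follows from \eqref{bern}.

For $\lambda\ne0$ put $u_t:=1/v_t(\lambda)$ and $s_t:=1/|\lambda|+t$, and note that $|1/\lambda+ct|\asymp s_t$. For $|y|\geq1$ we have $|\varphi(y)-cy^2|\lesssim|y|^{2-\kappa}$. Hence $|\partial_tu_t-c|\lesssim|u_t|^\kappa$ as long as $|u_t|\leq1$. If $s_t$ is below a small constant, this gives first $|u_t|\lesssim s_t$, and then $|u_t-1/\lambda-ct|\lesssim s_t^{1+\kappa}$. Taking reciprocals,
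\[
\Bigl|v_t(\lambda)-\frac\lambda{1+c\lambda t}\Bigr|\lesssim s_t^{\kappa-1}\leq t^{\kappa-1}.
\]
If $s_t$ is above that constant, then both terms on the left are $\mathrm O(|\lambda|\land t^{-1})=\mathrm O(1)$.

Finally, $|\psi(y)-\beta y|+|\varphi'(y)-2cy|\lesssim\br y^{1-\kappa}$, which is $\mathrm O(t^{\kappa-1})$ at $y=v_t(\lambda)$. Integration over $t\in(0,1]$ yields
\[
w(\lambda)=\frac\beta c\log(1+c\lambda)+\mathrm O(1),\qquad\int_0^1\varphi'(v_t(\lambda))\,\dd t=2\log(1+c\lambda)+\mathrm O(1).
\]
In view of \eqref{julia}, the last two assertions follow.
\proofend

\medskip
\noindent\textbf{Proof of Proposition \ref{jump}.}
Integration by parts in condition (iv) shows that, for small $z$,
\[
\mu((z,\infty))\lesssim z^{-\alpha},\qquad
\int_{(0,z]}y\,\mu(\dd y)\lesssim z^{1-\alpha}\quad\text{if }\alpha<1,
\]
while $\int_{(z,\infty)}y\,\mu(\dd y)$ is $\asymp\log(1/z)$ if $\alpha=1$ and $\lesssim z^{1-\alpha}$ if $\alpha>1$. We also use that $\Re(1-\ee^{-u})\gtrsim|u|^2$ on $D_1$.

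Let $\alpha<1$. Then $\varphi(y)=a_0y-\varphi_0(y)$, where $a_0:=-\tb+\int z\,\mu(\dd z)\asymp1$ and $\varphi_0(y):=\int(1-\ee^{-yz})\mu(\dd z)$. We have $|\varphi_0(y)|\lesssim|y|\land|y|^\alpha$, and $\Re\varphi_0(y)\gtrsim|y|^\alpha$ for $|y|\geq1$. In particular, $|v_t(\lambda)|\asymp|\lambda|$ for $t\leq1$. Moreover,
\[
\partial_t\Re v_t=-a_0\Re v_t+\Re\varphi_0(v_t).
\]
Thus $\Re v_t(\ii\xi)\gtrsim t|\xi|^\alpha$ for $|\xi|\geq K$ and $t\leq1$. As $\Re\psi(y)\geq\beta\Re y$, we get (i). The same equation shows that $E:=\{\lambda\in D_U:\Re\lambda\leq KU^\alpha\}$ is invariant under all $v_t$ if $K$ is large. Now (ii) follows from $\Re\psi(y)\lesssim\Re y+\br y^\alpha$.

Let $\alpha\geq1$. For $u\geq1$ we have $\varphi(u)\gtrsim u^\alpha$ if $\alpha>1$, and $\varphi(u)\gtrsim u\log u$ if $\alpha=1$. By comparison and \eqref{bern},
\begin{equation}\label{contract}
|v(\lambda)|\lesssim1\quad\text{if }\alpha>1,\qquad|v(\lambda)|\lesssim\br\lambda^{1-1/K}\quad\text{if }\alpha=1 .
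\end{equation}
For $\xi\geq K$ consider
\[
\phi(\xi):=\frac{\varphi(\ii\xi)}{\ii\xi}=-\tb+\frac1\xi\int(\xi z-\sin\xi z)\,\mu(\dd z)+\frac\ii\xi\int(1-\cos\xi z)\,\mu(\dd z).
\]
We have $\Im\phi\asymp\xi^{\alpha-1}$. Further, $|\phi|\asymp\xi^{\alpha-1}$ if $\alpha>1$, and $|\phi|\asymp\log\xi$ if $\alpha=1$. By \eqref{julia} and \eqref{contract}, $w'(\ii\xi)=(\beta+\mathrm O(\xi^{-1/K}))/\phi(\xi)$. Hence, for large $\xi$,
\[
\frac\dd{\dd\xi}\Re w(\ii\xi)=-\Im w'(\ii\xi)\asymp\frac{\Im\phi(\xi)}{|\phi(\xi)|^2}
\asymp\begin{cases}\xi^{1-\alpha}&\text{if }\alpha>1,\\(\log\xi)^{-2}&\text{if }\alpha=1.\end{cases}
\]
So $\Re w(\ii\xi)\asymp\Omega(|\xi|)$ for $|\xi|\geq K$, which contains (i). For (ii) take $E:=[-\ii U,\ii U]\cup D_{\Omega(U)}$. By \eqref{contract}, $v(E)\subset D_{\Omega(U)}$ for $U\geq K$, and $|w|\lesssim\Omega(U)$ on $D_{\Omega(U)}$ by \eqref{der}.
\proofend

\section{On occupation times of CBI processes}\label{appB}

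\noindent\textbf{Proof of Proposition \ref{occ}.}
By \eqref{julia}, $w_k(1)-w_k(1/2)\leq\int_{1/2}^1(\psi/\varphi)(u)\,\dd u\lesssim1$. That is, $\EE\ee^{-X_k/2}\lesssim\EE\ee^{-X_k}$. Since $\mathbf 1_{\{x\leq R\}}\geq\ee^{-x}-\ee^{-R/2}\ee^{-x/2}$, there is a constant $R$ such that
\[
S:=\#\{0\leq k\leq n-2:X_k\leq R\}\qquad\text{satisfies}\qquad\EE S\geq\cN_n(\theta)/2 .
\]
The law $P_k(0,\cdot)$ is a convolution factor of $P_k(x,\cdot)$, so $P_k(x,[0,R])\leq P_k(0,[0,R])$. The strong Markov property at the $l$th visit to $[0,R]$ thus gives $\EE S\leq l+\PP(S\geq l)\EE S$. Consequently,
\begin{equation}\label{S}
\PP(S<l)\leq2l/\cN_n(\theta),\qquad l\in\NN .
\end{equation}

Next we show that $P_1(x,I)\geq p_\eta$ for $x\leq R$. Consider the convolution square roots $\Pi$ of the infinitely divisible laws $P_1(x,\cdot)$, $x\leq R$, $\theta\in\Theta$. Their means are at most a constant $R_1$, so they form a tight family. Each weak limit is infinitely divisible on $[0,\infty)$ with mean at most $R_1$. By \eqref{decay} it has no atoms, so its L\'evy measure is infinite. The support of such a law is a half-line (Sato \cite[Theorem 24.10]{Sato}), which must contain $[R_1,\infty)$. Put $x_0:=3R_1+1$. By compactness and the portmanteau theorem, for each $\eta>0$,
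\begin{equation}\label{inf}
\inf\{\Pi(I'):\Pi\text{ as above},\ I'\subset[R_1,x_0+1]\text{ an interval of length }\eta\}>0 .
\end{equation}
As $\Pi([0,2R_1])\geq1/2$, the numbers $P_1(x,I)=\int\Pi(I-y)\,\Pi(\dd y)$ have a positive lower bound $p_\eta$.

If $\alpha<2$, then the laws $\Pi$ have uniformly Lipschitz densities, by Proposition \ref{jump}(i). Each of these densities is therefore at least $1/K$ on some subinterval of $[0,2R_1+1]$ of length $1/K$. By \eqref{inf}, the density of $\Pi*\Pi$ is $\gtrsim1$ on $[x_0,x_0+1]$. So we can take $p_\eta\gtrsim\eta$.

Finally, stop the compensator of the number of visits to $I$ at the $j$th visit. It has mean at most $j$, and it is at least $p_\eta l$ on $\{T_n(I)<j,\ S\geq l\}$. Together with \eqref{S} this gives
\[
\PP(T_n(I)<j)\leq\frac j{p_\eta l}+\frac{2l}{\cN_n(\theta)} .
\]
Choose $l:=\lceil(j\cN_n(\theta)/p_\eta)^{1/2}\rceil$.
\proofend

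\begin{Lem}\label{size}
For $\theta\in\Theta^\circ$ and $n\geq2$ we have $\cN_n(\theta)\asymp N_n$ and $\sum_{k=0}^{n-1}\EE_\theta(1+X_k)^{-\gamma-1}\lesssim N_n$.
\end{Lem}

\noindent\textbf{Proof.}
If $b_0<0$, then $\EE X_k\leq\tbeta/|b_0|$. The first claim follows from Jensen's inequality, and the second one is trivial.

Let $b_0=0$. On $(0,1]$ we have $\varphi(y)\asymp y^2$ and $\psi(y)/\varphi(y)=\gamma/y+\mathrm O(1)$. For $u\in(0,1]$ it follows that $1/v_k(u)-1/u\asymp k$ and
\[
\EE\ee^{-uX_k}=\exp\Bigl\{-\int_{v_k(u)}^u\frac{\psi(y)}{\varphi(y)}\,\dd y\Bigr\}\asymp\Bigl(\frac{v_k(u)}u\Bigr)^\gamma\asymp(1+ku)^{-\gamma}.
\]
The case $u=1$ gives the first claim. For all $u>0$ we get $\EE\ee^{-uX_k}\lesssim(u\land1)^{-\gamma}(1+k)^{-\gamma}$. Integration against $u^\gamma\ee^{-u}\,\dd u$ gives the second claim.
\proofend

\section{Testing between two Markov chains}

The following lemma is a simple case of the Hellinger process bounds in Jacod and Shiryaev \cite[Section V.4]{JS}. We include the short proof.

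\begin{Lem}\label{test}
If $\sum_{k=0}^{n-1}\EE_\theta h_{\theta,\theta^*}(X_k)\leq1/400$, then the error probabilities of any test between $\theta$ and $\theta^*$ based on $X_1,\ldots,X_n$ add up to at least $1/2$.
\end{Lem}

\noindent\textbf{Proof.}
Work under $\PP_\theta$. Let $V_k:=\prod_{j\leq k}\sqrt{(p^*/p)(X_{j-1},X_j)}$, and let $\tau$ be the first $k$ with $|V_k-1|>1/10$. The sequence $V_k^2$ is a supermartingale, and
$\EE(V_k\,|\,\cF_{k-1})=V_{k-1}(1-h_{\theta,\theta^*}(X_{k-1})/2)$. Therefore
\[
\frac{\PP(\tau\leq n)}{100}\leq\EE(V_{n\land\tau}-1)^2\leq2(1-\EE V_{n\land\tau})
=\EE\sum_{k=1}^{n\land\tau}V_{k-1}h_{\theta,\theta^*}(X_{k-1})\leq\frac{1.1}{400}.
\]
The sum of the error probabilities is at least $\EE(1\land V_n^2)\geq0.81\,\PP(\tau>n)\geq1/2$.
\proofend

\begin{thebibliography}{99}

\bibitem{BKP} Barczy, M., K\"ormendi, K. and Pap, G. (2016). Statistical inference for critical continuous state and continuous time branching processes with immigration. \textit{Metrika} \textbf{79} 789--816. arXiv:1411.2232.

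\bibitem{Bel} Belomestny, D. (2011). Spectral estimation of the L\'evy density in partially observed affine models. \textit{Stochastic Process. Appl.} \textbf{121} 1217--1244.

\bibitem{DL} Dawson, D. A. and Li, Z. (2006). Skew convolution semigroups and affine Markov processes. \textit{Ann. Probab.} \textbf{34} 1103--1142.

\bibitem{DFS} Duffie, D., Filipovi\'c, D. and Schachermayer, W. (2003). Affine processes and applications in finance. \textit{Ann. Appl. Probab.} \textbf{13} 984--1053.

\bibitem{Fan} Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \textit{Ann. Statist.} \textbf{19} 1257--1272.

\bibitem{HMZ} Huang, J., Ma, C. and Zhu, C. (2011). Estimation for discretely observed continuous state branching processes with immigration. \textit{Statist. Probab. Lett.} \textbf{81} 1104--1109.

\bibitem{Ing} Ingham, A. E. (1934). A note on Fourier transforms. \textit{J. London Math. Soc.} \textbf{9} 29--32.

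\bibitem{JS} Jacod, J. and Shiryaev, A. N. (2003). \textit{Limit Theorems for Stochastic Processes}, 2nd ed. Springer, Berlin.

\bibitem{JMV} Jongbloed, G., van der Meulen, F. H. and van der Vaart, A. W. (2005). Nonparametric inference for L\'evy-driven Ornstein--Uhlenbeck processes. \textit{Bernoulli} \textbf{11} 759--791.

\bibitem{KCG} Kuczma, M., Choczewski, B. and Ger, R. (1990). \textit{Iterative Functional Equations}. Cambridge University Press.

\bibitem{Li} Li, Z. (2011). \textit{Measure-Valued Branching Markov Processes}. Springer, Heidelberg.

\bibitem{LM} Li, Z. and Ma, C. (2015). Asymptotic properties of estimators in a stable Cox--Ingersoll--Ross model. \textit{Stochastic Process. Appl.} \textbf{125} 3196--3233.

\bibitem{Lu} Lu, Y. (2026). Drift inference for unit-root Galton--Watson processes with immigration. arXiv:2609.17999.

\bibitem{NR} Neumann, M. H. and Rei\ss, M. (2009). Nonparametric estimation for L\'evy processes from low-frequency observations. \textit{Bernoulli} \textbf{15} 223--248.

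\bibitem{Pak} Pakes, A. G. (1971). On the critical Galton--Watson process with immigration. \textit{J. Austral. Math. Soc.} \textbf{12} 476--482.

\bibitem{Sato} Sato, K. (1999). \textit{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press.

\bibitem{Tsy} Tsybakov, A. B. (2009). \textit{Introduction to Nonparametric Estimation}. Springer, New York.

\bibitem{Win} Winnicki, J. (1991). Estimation of the variances in the branching process with immigration. \textit{Probab. Theory Related Fields} \textbf{88} 77--106.

\bibitem{Xu} Xu, W. (2013). Nonparametric estimation for jump-diffusion CIR model. arXiv:1310.4021.

\end{thebibliography}

\end{document}
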